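# An Approximation Scheme for Bi-Objective Ring Zone Tariff Design with Consistent Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

The revenue-passenger model of Schiewe, Schöbel and Urban asks for the trade-off between fare revenue and ridership. It has been solved for flat and affine distance tariffs, while zone tariffs were left open. We study counting zone tariffs whose zones are rings around a given center, in an arbitrary network with fixed passenger paths. Zones and prices are optimized together, and the price list may be any non-decreasing subadditive function. We give a deterministic polynomial-time approximation scheme for the entire Pareto front. On an instance $I$, it runs in time $|I|^{2^{\tilde{\mathcal O}(1/\varepsilon)}}$. The double exponential is unavoidable: under the Exponential Time Hypothesis, time $|I|^{2^{o(1/\sqrt\varepsilon)}}$ is impossible even on a single line. Moreover, revenue maximization becomes APX-hard if subadditivity is dropped, if the price list is prescribed, or if rings are replaced by connected zones on a star.

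**2012 ACM Subject Classification** Applied computing → Transportation; Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Public transport, zone tariff, bi-objective, approximation scheme, Diophantine approximation

## 1 Introduction

Many cities divide their network into concentric rings and charge for the number of rings that a journey uses. The operator has to decide where the rings end and what each number of rings costs. Together, these decisions determine the revenue and the number of people who are willing to travel. The prices should also be consistent: passengers should gain nothing by splitting a ticket or by buying a ticket for a longer journey.

Consistent prices may jump. For example, the fare may be 1 up to some number of zones and 2 beyond it. A single border can then double the fare of a very long journey, so an algorithm cannot afford to know zone counts only up to a small relative error. In this paper, we show that the trade-off between revenue and ridership can nevertheless be approximated to any fixed accuracy in polynomial time.

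**Related Literature.** Schiewe, Schöbel and Urban [13] introduce the revenue-passenger model and compute its Pareto front for flat and affine distance tariffs. They name a specialized algorithm for zone tariffs as future work. Zone design with respect to reference prices is studied in [7, 16]. Otto and Boysen [10] give integer programs and complexity results for revenue maximization with ring zones and connected zones. The two consistency requirements are the no-stopover and no-elongation properties of [15].

The closest algorithmic work concerns revenue alone. For the highway problem, in which prices are additive along a line, there are a quasi-polynomial [4] and a polynomial [6] approximation scheme. Both estimate the toll of a path up to a relative error. Hoefer et al. [8] choose zones on a tree for a *given* non-decreasing subadditive price list. They obtain an $\mathcal O(\log n/\log\log n)$-approximation, prove APX-hardness on stars and strong NP-hardness on paths, and outline an adaptation of [6] to paths. We are not aware of an earlier approximation scheme for choosing zones and a consistent price list together.

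We use three known ideas: randomly shifted dissections as in [6], repeated simultaneous Diophantine approximation as in Frank and Tardos [5], and min-wise sampling [3].

**Contribution.** First, we give a polynomial-time approximation scheme for the Pareto front of ring zone tariffs with consistent prices (Theorem 12). The main step is a decomposition theorem (Theorem 10). It constructs a numeral system in which adding the position of a price jump rarely causes a carry. This lets a dynamic program treat distant parts of the network together and determine on which side of a jump a journey lies.

Second, we show that the maximum revenue on a line with $n$ edges is NP-hard to approximate within $1-\gamma'/\log^2 n$ for a constant $\gamma'>0$ (Theorem 15). Under the Exponential Time Hypothesis (ETH) [9], the running time must therefore be doubly exponential in a power of $1/\varepsilon$.

Third, we show that the scheme depends on subadditivity, on the freedom to choose prices, and on the restriction of the zone structure (Theorem 16). In particular, unless P = NP, no scheme for paths covers all given non-decreasing subadditive lists. The outline in [8] thus requires an assumption beyond these two properties.

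## 2 Problem Formulation

Let a public transport network (PTN) $(V,E)$ be given. Following [13], each origin-destination pair uses a fixed path, and its demand is split into groups. We collect all demand groups in a set $G$. Group $g$ has a path $W_g$, a size $t_g\in\mathbb N_{\ge1}$ and a rational willingness to pay $w_g>0$. Groups with the same path and willingness to pay may be merged. We write $w_{\min}$ and $w_{\max}$ for the extreme values of $w_g$, and $|I|$ for the binary encoding length of the instance.

The possible rings are described by a given surjective *level function* $h\colon V\to\{0,\dots,n\}$, for example the rank of the distance from the center. We assume $n\ge2$. Let $a_g$ and $b_g$ be the smallest and the largest level on $W_g$.

▶ **Definition 1** (Ring zone tariff). *A* zoning *is a function $Y\colon\{0,\dots,n\}\to\mathbb N_{\geq 0}$ with $Y(0)=0$ and $Y(x)-Y(x-1)\in\{0,1\}$ for $x\ge 1$. Station $v$ belongs to zone $Y(h(v))$. A* price list *is a function $P\colon\{0,\dots,n\}\to\mathbb R_{\ge0}$. In the* ring zone tariff *$(Y,P)$, the fare of group $g$ is $P(k_g)$, where $k_g:=Y(b_g)-Y(a_g)$.*

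Thus $P(k)$ is the fare for $k+1$ rings. Every ring from the innermost to the outermost one of a path is counted once. If the PTN is a line with stations $0,\dots,n$ and $h$ is the identity, the zonings are exactly the partitions into connected zones.

▶ **Definition 2** (Consistent price list). *A price list is* consistent *if it is non-decreasing and $P(k+l)\le P(k)+P(l)$ whenever $k+l\le n$.*

Monotonicity implies the no-elongation property, and the two conditions together imply the no-stopover property.

▶ **Definition 3** (Z-RPM). *Given the above data and a bound $N\ge1$ on the number of zones, the revenue-passenger model for ring zone tariffs (*Z-RPM*) is*

$$
\begin{aligned}
\max\ &\mathsf{rev}(Y,P):=\sum_{g:\,P(k_g)\le w_g}t_g\,P(k_g)\\
\max\ &\mathsf{pass}(Y,P):=\sum_{g:\,P(k_g)\le w_g}t_g\\
\text{s.t. }&Y\text{ is a zoning with }Y(n)<N,\quad P\text{ is consistent.}
\end{aligned}
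$$

A group with $P(k_g)\le w_g$ is called *attracted*.

▶ **Definition 4** ($\varepsilon$-Pareto set, [12]). *A set $\Gamma$ of feasible tariffs is an* $\varepsilon$-Pareto set *if, for every feasible tariff, some tariff in $\Gamma$ attains at least $1-\varepsilon$ times its revenue and at least $1-\varepsilon$ times its number of passengers.*

## 3 Price Lists

Let $\delta\le1/2$ be the reciprocal of a positive integer, and set

$$c:=\lceil\log_{1+\delta}(1/\delta)\rceil+1.\tag{1}$$

Then $(1+\delta)^{1-c}\le\delta$ and $1/\delta=\mathcal O(c)$.

Subadditivity limits how precisely the position of a jump must be known: miscounting by $\Delta$ zones changes the fare by at most $P(\Delta)$. We first use this to obtain a candidate set of polynomial size.

▶ **Lemma 5.** *In time $n^{\mathcal O(c)}\cdot\operatorname{poly}(|I|,1/\delta)$, one can compute a set $\mathcal P$ of positive consistent price lists with the following property. For every consistent $P$ there is a $P'\in\mathcal P$ such that, for all $k$ and $g$ with $P(k)\le w_g$,*

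$$(1+\delta)P'(k)\le w_g\qquad\text{and}\qquad P'(k)\ge(1-\delta)^4P(k).\tag{2}$$

**Proof.** The list

$$R(k):=\frac{(1-\delta)\min\{P(k),w_{\max}\}+\delta w_{\min}}{(1+\delta)^3}$$

is consistent and has values in $[\delta w_{\min}/4,\,w_{\max}]$. If $P(k)\le w_g$, then $(1+\delta)^3R(k)\le w_g$ and $R(k)\ge(1-\delta)^4P(k)$. It therefore suffices to find $P'$ with $R\le P'\le(1+\delta)^2R$.

*A step function.* Let $u_0$ be $R(1)$ rounded up to an integer power of $1+\delta$. For $0\le j\le J:=\lceil\log_{1+\delta}n\rceil$, set

$$u_j:=(1+\delta)^ju_0,\qquad A_j:=\max\{k:R(k)\le u_j\},\qquad e_j:=\lfloor\log_2A_j\rfloor.$$

Set $e_j:=0$ for $j<0$. We have $A_J=n$ because $R(n)\le nR(1)$. Let $A'_j$ be $A_j$ rounded up to a multiple of $2^{e_{j-c}}$. Define

$$S(k):=(1+\delta)\min\{u_j:k\le A'_j\}\qquad\text{for }k\ge1,$$

and let $S(0)$ be $R(0)$ rounded up to an integer power of $1+\delta$. The function $S$ is non-decreasing, and $A'_j\ge A_j$ gives $S\le(1+\delta)^2R$. If $A_j<k\le A'_j$, then $j\ge c$ and $k-A_j\le A_{j-c}$. In this case $R(k)\le u_j+u_{j-c}\le(1+\delta)u_j$. Hence $R\le S$.

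*Restoring consistency.* Set $P'(0):=S(0)$. For $k\ge1$, let $P'(k)$ be the minimum of $\sum_iS(k_i)$ over all ways of writing $k$ as a sum of positive integers $k_i$. This list is subadditive and can be computed by dynamic programming. It is non-decreasing, since a summand can be decreased or removed and $S(0)\le S(1)$. Subadditivity of $R$ gives $R\le P'\le S$.

*Counting.* There are polynomially many choices for $u_0$ and $S(0)$, and at most $2^{J+1}n$ choices for the non-decreasing sequence $(e_j)$. Given this sequence, $A'_j$ has at most $2^{e_j+1-e_{j-c}}$ possible values. The product of these numbers is at most $2^{J+1}n^c$, because the sum of the exponents telescopes. We enumerate all choices with $A'_J\ge n$ and $S(0)\le u_0$, and put the resulting lists $P'$ into $\mathcal P$. Since $2^J=n^{\mathcal O(1/\delta)}$, the time bound follows. ◀

Next, we describe when bounds on a zone count determine the fare accurately. Let $P$ be consistent with $P(1)>0$. Set $p_j:=(1+\delta)^jP(1)$, and now let $J$ be the largest index with $p_J\le P(n)$. The *thresholds* of $P$ are

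$$K_j:=\min\{k\ge1:P(k)\ge p_j\}\qquad(0\le j\le J).$$

We set $K_j:=0$ for $j<0$. We say that a number $\Delta$ *resolves $k$ at $j$* if

$$\Delta=0\qquad\text{or}\qquad\Delta<\max\{|k-K_j|,\ K_{j-c}\}.\tag{3}$$

▶ **Lemma 6.** *Let $0\le L\le k\le U\le n$ be integers with $k\ge1$, and let $i$ be the largest index with $K_i\le k$. If $U-L$ resolves $k$ at every $j\in\{i,i+1\}$ with $j\le J$, then $P(U)\le(1+\delta)P(k)$ and $P(L)\ge(1-\delta)P(k)$.*

**Proof.** We may assume $\Delta:=U-L\ge1$. If $\Delta<K_{j-c}$ for one of these indices $j$, then

$$P(U)-P(L)\le P(\Delta)<p_{j-c}\le\delta p_i\le\delta P(k),$$

which implies both claims. Otherwise $\Delta<|k-K_j|$ for each of them. Then $L>K_i$, and $U<K_{i+1}$ if $i<J$. Hence $p_i\le P(L)\le P(k)\le P(U)<p_{i+1}$, which again implies both claims. ◀

## 4 Decomposing the Zones

We now decompose the set $\{0,\dots,M\}$ of zone numbers. In this section, an interval is a set of consecutive integers.

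▶ **Definition 7** (Hierarchy). *A* hierarchy of width $\omega$ *is a rooted tree in which every node carries a non-empty family of disjoint intervals. The root carries the single interval $\{0,\dots,M\}$, and every leaf carries one singleton. At an inner node, the intervals are cut into at most $\omega$ intervals in total, called* blocks. *These blocks are distributed among at least two children and form their families.*

For $y<y'$, consider the node that sends $y$ and $y'$ to different children. The two blocks containing them give a lower and an upper bound on $y'-y$. The difference of these bounds is the sum of the diameters of the two blocks. We denote it by $\Delta(y,y')$.

Fix integers $M,c\ge1$, $Q\ge2$ and $1\le K_0\le\dots\le K_J$, and set $K_j:=0$ for $j<0$. We want a hierarchy in which $\Delta(y,y')$ usually resolves $y'-y$. Its width may depend on $c$ and $Q$, but not on $M$ or $J$.

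For a single threshold $K$, one can cut the zones into pieces of length $K$ and stack several pieces, so that $y$ and $y+K$ lie on top of each other. For several thresholds, we need a length that almost divides all of them. It is provided by Dirichlet's theorem [14]: *for any reals $\alpha_1,\dots,\alpha_c$ there is an integer $1\le q\le Q^c$ such that every $q\alpha_i$ is within $1/Q$ of an integer.*

**A numeral system.** We construct lengths $\lambda_s$, integer digits $z_j^s$ and remainders $r_j^s$ for $0\le j\le J$. Start with

$$B:=2Q^{c+2},\qquad\lambda_0:=Q(M+K_J),\qquad r_j^0:=K_j.$$

Step $s=1,2,\dots$ is performed as long as $\lambda_{s-1}>1$. Its *precision* is $\mu_s:=\lambda_{s-1}/B$. In step $s$, index $j$ is

- *waiting* if $K_j<\mu_s$,
- *active* if $K_{j-c}<\mu_s\le K_j$,
- *finished* if $\mu_s\le K_{j-c}$.

If $j<j'$ are both active, then $K_{j'-c}<K_j$, so $j'-j<c$. In particular, at most $c$ indices are active. There are two kinds of steps.

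*Halving step.* If $|r_j^{s-1}|\le\lambda_{s-1}/(2Q)$ for all active $j$, set $\lambda_s:=\lambda_{s-1}/2$ and $z_j^s:=0$ for all $j$.

*Folding step.* Otherwise, choose an active *pivot* $j^*$ with $r:=|r_{j^*}^{s-1}|>\lambda_{s-1}/(2Q)$. Apply Dirichlet's theorem to the numbers $r_j^{s-1}/r$ for active $j$, and set $\lambda_s:=r/q$. For active $j$, let $z_j^s$ be an integer nearest to $r_j^{s-1}/\lambda_s$. For all other $j$, set $z_j^s:=0$.

In both cases, set $r_j^s:=r_j^{s-1}-z_j^s\lambda_s$.

▶ **Lemma 8.** *The construction has the following properties.*

1. *$Q\mu_s\le\lambda_s\le\lambda_{s-1}/2$ in every step $s$.*
2. *$|r_j^s|\le\lambda_s/Q$ whenever $j$ is not finished in step $s$.*
3. *Every index is active in at most $2c-1$ folding steps.*

**Proof.** We prove the first two claims by induction, noting that $|r_j^0|\le\lambda_0/Q$ for all $j$. Since the precision decreases, an index can only move forward through the three phases.

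The first claim is clear for a halving step. In a folding step, the pivot was not finished before, so $\lambda_s\le r\le\lambda_{s-1}/Q$. Moreover, $\lambda_s\ge r/Q^c>\lambda_{s-1}/(2Q^{c+1})=Q\mu_s$.

For an active index, the second claim follows from the halving condition or from the choice of $q$. A waiting index has only had zero digits, so $r_j^s=K_j<\mu_s\le\lambda_s/Q$.

Finally, the remainder of a pivot becomes zero and stays zero. Thus each index is a pivot at most once. While $j$ is active, only the $2c-1$ indices at distance less than $c$ from $j$ can be pivots. ◀

Repeated folding would create ever larger stacks. The next lemma is used to cut them back.

▶ **Lemma 9.** *Let $F\subseteq\mathbb Z^s$ be finite and $v_1,\dots,v_c\in\mathbb Z^s$. There is a random coloring of $F$ in which every color is used at most $Q^c$ times, and any two points $x,x+v_i\in F$ receive different colors with probability at most $2/Q$.*

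**Proof.** For $x\in F$, consider the multiset of all points $x+\sum_in_iv_i$ with $n_1,\dots,n_c\in\{0,\dots,Q-1\}$. Turn it into a set $S_x$ of size $Q^c$ by numbering the copies of each point $1,2,\dots$. Order $\bigcup_xS_x$ uniformly at random, and color $x$ with the first element of $S_x$.

Every element belongs to at most $Q^c$ of the sets $S_x$. The sets $S_x$ and $S_{x+v_i}$ share at least $(Q-1)Q^{c-1}$ elements. Their colors differ only if the first element of their union lies in their symmetric difference. This has probability at most $2Q^{c-1}/Q^c$. ◀

▶ **Theorem 10.** *There is a random hierarchy of width $12Q^{2c+2}$ on $\{0,\dots,M\}$ such that, for all $y<y'$ and all $0\le j\le J$, the number $\Delta(y,y')$ resolves $y'-y$ at $j$ with probability at least $1-8c/Q$.*

**Proof.** *Cells.* Choose independent shifts $\theta_s$ uniformly from $[0,\lambda_s)$. Define the offsets and digits of $y$ by $o_0(y):=y$ and

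$$d_s(y):=\left\lfloor\frac{o_{s-1}(y)+\theta_s}{\lambda_s}\right\rfloor,\qquad o_s(y):=o_{s-1}(y)+\theta_s-d_s(y)\lambda_s\in[0,\lambda_s).$$

An *$s$-cell* is a maximal set of zone numbers with the same digit vector $(d_1,\dots,d_s)$. By induction, an $s$-cell is an interval on which $o_s(y)-y$ is constant. Its diameter is therefore less than $\lambda_s$. By Lemma 8, an $(s-1)$-cell contains at most $\lambda_{s-1}/\lambda_s+2\le B/Q+2\le B$ many $s$-cells.

*Bundles.* The only $0$-bundle is $\{0,\dots,M\}$. In step $s$, every $(s-1)$-bundle is split into $s$-bundles as follows.

- In a halving step, split it according to the digit $d_s$.
- In a folding step, color the occurring vectors $(d_1,\dots,d_s)$ by Lemma 9 with fresh randomness, and split according to the color. As vectors $v_i$ we use $(z_j^1,\dots,z_j^s)$ for the active $j$, padded with zero vectors if necessary.

Every $s$-bundle is a union of at most $Q^c$ many $s$-cells. After a folding step, this holds by Lemma 9. After a halving step, it holds by induction, because the bundle contains at most one $s$-cell from each $(s-1)$-cell of its parent.

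*Blocks.* Let $\sigma_s$ be the integer power of two in $(\mu_s/4,\mu_s/2]$. The blocks of step $s$ are the non-empty intersections of $s$-cells with the windows $[i\sigma_s,(i+1)\sigma_s)$, $i\in\mathbb Z$. They refine the blocks of all earlier steps. An $(s-1)$-cell meets at most $4B+2$ windows, so it contains at most $5B+2\le6B$ blocks. Hence an $(s-1)$-bundle contains at most $6BQ^c=12Q^{2c+2}$ blocks.

Each split of a bundle into at least two parts becomes an inner node, with the blocks of that step. After the last step all cells are singletons, and we split each remaining bundle into its at most $Q^c$ elements. This gives a hierarchy of the claimed width. If $y$ and $y'$ are separated in step $s$, then $\Delta(y,y')<\mu_s$. If they are separated only at the end, then $\Delta(y,y')=0$.

*Carries.* Fix $y<y'$ and $j$, and write $y'-y=K_j+\xi$. Let $1,\dots,\tau$ be the steps with $\mu_s>\max\{|\xi|,K_{j-c}\}$. Condition (3) can fail only if $y$ and $y'$ are separated in one of these steps. Index $j$ is not finished in any of them.

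Call step $s$ *carry-free* if $d_s(y')=d_s(y)+z_j^s$. If all earlier steps are carry-free, then

$$o_{s-1}(y')-o_{s-1}(y)=r_j^{s-1}+\xi=z_j^s\lambda_s+(r_j^s+\xi).$$

Given the earlier shifts, $o_{s-1}(y)+\theta_s$ is uniform modulo $\lambda_s$. Thus the first carry occurs in step $s$ with probability at most $(|r_j^s|+|\xi|)/\lambda_s$.

We sum this over $s\le\tau$. By Lemma 8, each ratio $|\xi|/\lambda_s$ and $|r_j^s|/\lambda_s$ is at most $1/Q$, and the lengths $\lambda_s$ at least halve in every step. The terms $|\xi|/\lambda_s$ therefore sum to at most $2/Q$. The remainder $r_j^s$ changes at most $2c-1$ times. Hence the steps form at most $2c$ runs with constant remainder, each of which contributes at most $2/Q$. In total, a carry occurs up to step $\tau$ with probability at most $(4c+2)/Q$.

Now condition on shifts for which there is no such carry, and let $s\le\tau$. A halving step does not separate $y$ and $y'$, because $z_j^s=0$. Neither does a folding step in which $j$ is waiting, because the two digit vectors then coincide. A folding step in which $j$ is active separates them with probability at most $2/Q$ by Lemma 9, and there are at most $2c-1$ such steps. The failure probability is thus at most

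$$\frac{4c+2}{Q}+\frac{2(2c-1)}{Q}=\frac{8c}{Q}.\qquad◀$$

## 5 Solution Method

Fix a list $P\in\mathcal P$ and a width $\omega$. The following dynamic program searches over all zonings and all hierarchies of width $\omega$.

A *segment* $(x,x',y,y')$, with $x\le x'$ and $y\le y'$ in $\{0,\dots,n\}$, asserts that the levels $x,\dots,x'$ form exactly the zones $y,\dots,y'$. To *subdivide* a segment means to cut its level interval and its zone interval into the same number of non-empty intervals and to pair these in order.

A *state* is a non-empty set of segments. The *start states* are $\{(0,n,0,M)\}$ for $0\le M\le\min\{n,N-1\}$. A *move* subdivides the segments of a state into at most $\omega$ segments in total and distributes these among at least two child states. We only consider states that are reachable from a start state. A state is *final* if it consists of one segment with $y=y'$.

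A *derivation* of a state is a tree of moves that begins at this state and ends in final states. In a derivation of a start state, the final segments subdivide the start segment. They hence define a zoning $Y$ with at most $N$ zones, and every segment of the derivation makes a true assertion about $Y$. Conversely, a zoning with at most $N$ zones together with a hierarchy of width $\omega$ on its zone numbers defines such a derivation.

Every group $g$ is *settled* exactly once in a derivation of a start state.

- If $a_g$ and $b_g$ lie in the same final segment, then $g$ is settled there, with $L_g:=U_g:=0$.
- Otherwise, $g$ is settled by the move that sends $a_g$ and $b_g$ to different children. If their new segments have zone intervals $[y_1,y_1']$ and $[y_2,y_2']$, we set $L_g:=y_2-y_1'$ and $U_g:=y_2'-y_1$.

If $P(U_g)\le w_g$, we credit revenue $t_gP(L_g)$ and $t_g$ passengers. Otherwise we credit nothing. The credits of a move or final state do not depend on the rest of the derivation. The *value* of a derivation is the sum of its credits. Since $L_g\le k_g\le U_g$, the value of a derivation of a start state is componentwise at most $(\mathsf{rev}(Y,P),\mathsf{pass}(Y,P))$.

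▶ **Lemma 11.** *Let $Q:=16c/\delta$ and $\omega:=12Q^{2c+2}$. For every feasible tariff $(Y,P)$, there are a list $P'\in\mathcal P$ and a derivation of a start state whose value with respect to $P'$ is at least*

$$\bigl((1-2\delta)(1-\delta)^5\,\mathsf{rev}(Y,P),\ \ (1-2\delta)\,\mathsf{pass}(Y,P)\bigr).$$

**Proof.** Take $P'$ from Lemma 5. If $Y$ has only one zone, its start state is final and (2) gives the claim. Otherwise, apply Theorem 10 to $M=Y(n)$ and the thresholds of $P'$. This yields a random derivation with zoning $Y$. Call a group that is attracted by $(Y,P)$ *good* if

$$P'(U_g)\le(1+\delta)P'(k_g)\qquad\text{and}\qquad P'(L_g)\ge(1-\delta)P'(k_g).$$

If $k_g=0$, the group is always good. If $k_g\ge1$, it is good with probability at least $1-16c/Q=1-\delta$, by Lemma 6 and a union bound over two indices. By (2), a good group is credited $t_g$ passengers and revenue at least $(1-\delta)^5t_gP(k_g)$.

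Consider the shares of $\mathsf{rev}(Y,P)$ and of $\mathsf{pass}(Y,P)$ that come from groups that are not good, where a share of a zero total counts as zero. The expected sum of the two shares is at most $2\delta$. Hence both are at most $2\delta$ for some outcome. ◀

To keep the tables small, we *trim* sets of derivations. Let $\beta:=1+\delta/(3n)$. For each range $[\beta^i,\beta^{i+1})$ of credited revenue, and for revenue zero, we keep one derivation with the most credited passengers.

**Algorithm 1** Approximation scheme for Z-RPM.

```
Input : Instance of Z-RPM, accuracy ε ∈ (0, 1/2]
Output: ε-Pareto set Γ

 1  Set δ ← 1/⌈8/ε⌉, c as in (1), ω as in Lemma 11, and Γ ← ∅.
 2  for each list P of the candidate set from Lemma 5 do
 3      for each state X, by increasing number of covered levels, do
 4          Let T(X) contain the trivial derivation if X is final; else T(X) ← ∅.
 5          for each move of X, with children X_1, ..., X_r, do
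 6              Initialize C with the move alone.
 7              for i = 1, ..., r do
 8                  Replace C by all combinations of a member of C
                    with a member of T(X_i), and trim C.
 9              Update T(X) ← T(X) ∪ C.
10          Trim T(X).
11      Add (Y, P) to Γ for the zoning Y of each stored derivation of a start state.
12  return Γ
```

▶ **Theorem 12.** *For every $\varepsilon\in(0,1/2]$, Algorithm 1 computes an $\varepsilon$-Pareto set of* Z-RPM *in time*

$$|I|^{\,2^{\mathcal O(\varepsilon^{-1}\log^2(1/\varepsilon))}}.$$

**Proof.** All returned tariffs are feasible. Let $(Y,P)$ be feasible, and consider the list and the derivation from Lemma 11. This derivation has at most $n+1$ leaves, so it has at most $n$ inner nodes and $2n$ non-root nodes. Following it through the algorithm involves at most $3n$ trimming operations that can cause a loss. Each of them preserves the credited passengers and loses at most a factor $\beta$ of the revenue.

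Credits are non-negative and additive, and $\beta^{-3n}\ge1-\delta$. Hence $\Gamma$ contains a tariff with at least $(1-2\delta)\,\mathsf{pass}(Y,P)$ passengers and revenue at least

$$(1-2\delta)(1-\delta)^6\,\mathsf{rev}(Y,P)\ge(1-8\delta)\,\mathsf{rev}(Y,P)\ge(1-\varepsilon)\,\mathsf{rev}(Y,P).$$

A move is described by its state, at most $\omega$ new segments, and a child number of at most $n+1$ for each of them. Thus there are $n^{\mathcal O(\omega)}$ states and moves. Every positive credited revenue lies between $\delta w_{\min}/4$ and $w_{\max}\sum_gt_g$, so trimmed sets have size polynomial in $|I|$ and $1/\delta$. With Lemma 5, the total time is $n^{\mathcal O(\omega)}\operatorname{poly}(|I|,1/\delta)$. Finally, $\log\omega=\mathcal O(c\log Q)=\mathcal O(\varepsilon^{-1}\log^2(1/\varepsilon))$. ◀

▶ **Remark 13.** Suppose that a consistent list $P$ with $P(1)>0$ is prescribed. The list $P/(1+\delta)$ satisfies (2). Running the algorithm with this list alone therefore approximates the Pareto front for $P$, provided that the operator grants this small discount. Theorem 16(b) shows that the discount cannot be avoided unless P = NP.

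## 6 Lower Bounds

An $\varepsilon$-Pareto set contains a tariff with at least $1-\varepsilon$ times the maximum revenue. It therefore suffices to prove hardness for revenue alone. In all constructions, the number of zones is unrestricted.

Let $H$ be a digraph with $\nu$ vertices and $m$ arcs. Let $\mathrm{fas}(H)$ be the minimum number of arcs whose removal makes $H$ acyclic. The maximum acyclic subgraph problem is APX-hard [11, 2], and its optimum is $m-\mathrm{fas}(H)\ge m/2$. Hence there is a constant $\gamma>0$ such that *determining $\mathrm{fas}(H)$ up to an additive error of $\gamma m$ is NP-hard*. We may assume that $H$ has no loops or isolated vertices. By subdividing all arcs, we may also exclude parallel and antiparallel arcs.

A *drawing of $H$ of height $\Psi$* consists of

- a set $F\subseteq\{0,1\}^D$ and integers $0<\kappa_1<\dots<\kappa_D$ such that $\kappa(x):=\sum_\ell\kappa_\ell x_\ell$ is injective on $F$,
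- a point of $F$ for every vertex, and a walk in $F$ for every arc, leading from the point of its tail to the point of its head.

Every step of a walk changes one coordinate, either *up* from 0 to 1 or *down* from 1 to 0. Every walk must contain an up step and one *distinguished* down step. Finally, for every bijection $\rho\colon V(H)\to\{1,\dots,\nu\}$, there must be a function $\psi\colon F\to\{0,\dots,\Psi\}$ that strictly decreases in every step, except possibly in the distinguished steps of arcs $(u,v)$ with $\rho(u)<\rho(v)$.

Given a drawing, choose prices $0<f_0<\dots<f_D$, positive integers $\tau_1,\dots,\tau_D$ and a number $T$ with

$$f_\ell\le2f_{\ell-1}\qquad\text{and}\qquad\tau_\ell(f_\ell-f_{\ell-1})=T\qquad\text{for all }\ell\geq 1.$$

We build an instance on a line. With $C:=\Psi+1$, the point $x\in F$ is represented by station $s(x):=2C(\kappa(x)+1)$, and $n:=\max_xs(x)$. For every step of every walk, we create a group between the two corresponding stations. If the step changes coordinate $\ell$, the group has size $\tau_\ell$. Its willingness to pay is $f_{\ell-1}$ for an up step and $f_\ell$ for a down step. Let $\Phi:=\sum_gt_gw_g$.

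▶ **Lemma 14.** *In this instance, the maximum revenue over all zonings and all non-decreasing price lists is $\Phi-T\cdot\mathrm{fas}(H)$. It is attained by a list with values in $\{f_0,\dots,f_D\}$.*

**Proof.** Let $(Y,P)$ be given with $P$ non-decreasing. Choose integers $K_\ell$ such that $P(k)\le f_{\ell-1}$ if and only if $k<K_\ell$, and set

$$\varphi(x):=Y(s(x))-\sum_\ell x_\ell K_\ell.$$

Consider a group in coordinate $\ell$ whose revenue exceeds $t_gw_g-T$. If it belongs to an up step, it is attracted, because $\tau_\ell f_{\ell-1}\ge T$. Then $k_g<K_\ell$, and $\varphi$ strictly decreases in this step. If it belongs to a down step, its fare exceeds $f_{\ell-1}$. Then $k_g\ge K_\ell$, and $\varphi$ does not increase in this step.

If all groups of an arc are of this kind, $\varphi$ thus strictly decreases from its tail to its head. Such arcs form an acyclic subgraph. At least $\mathrm{fas}(H)$ arcs therefore lose at least $T$ each, which proves the upper bound.

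Conversely, choose $\rho$ such that only $\mathrm{fas}(H)$ arcs $(u,v)$ have $\rho(u)<\rho(v)$, and take the corresponding $\psi$. There is a zoning with $Y(s(x))=C\kappa(x)+\psi(x)$. Indeed, starting from $Y(0)=0$, these values do not decrease along the line and grow by at most the number of edges in between.

Let $P(k):=f_\ell$, where $\ell$ is the number of indices $i$ with $C\kappa_i\le k$. Consider a step between $x$ and $x'$ with $x_\ell=0$ and $x'_\ell=1$. Its group has

$$k_g=C\kappa_\ell+\psi(x')-\psi(x).$$

Since $\Psi<C$, the fare is $f_{\ell-1}$ if $\psi(x')<\psi(x)$, and $f_\ell$ otherwise. Hence a group pays its full willingness to pay whenever $\psi$ decreases in its step. The remaining steps are at most $\mathrm{fas}(H)$ down steps, and each of them loses at most $T$. ◀

▶ **Theorem 15.** *There is a constant $\gamma'>0$ such that approximating the maximum revenue of* Z-RPM *within a factor of $1-\gamma'/\log_2^2n$ is NP-hard, even on a line with $w_{\max}\le2w_{\min}$. Consequently, unless ETH fails, no algorithm computes $\varepsilon$-Pareto sets in time $|I|^{2^{o(1/\sqrt\varepsilon)}}$.*

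**Proof.** Name the vertices of $H$ by distinct strings in $\{0,1\}^d$, where $d:=\lceil\log_2\nu\rceil$. Let $D:=2d+1$, $F:=\{0,1\}^D$ and $\kappa_\ell:=2^{\ell-1}$. Vertex $u$ is drawn at $(u,u,0)$. Arc $(u,v)$ is drawn as

$$(u,u,0)\to(u,u,1)\to\dots\to(u,v,1)\to(u,v,0)\to\dots\to(v,v,0),$$

where the dots stand for shortest paths in the cube. The step from $(u,v,1)$ to $(u,v,0)$ is distinguished. Given $\rho$, write $\operatorname{dist}$ for the Hamming distance and set

$$
\begin{aligned}
\psi(u,v,1)&:=(2d+2)\rho(u)-1-\operatorname{dist}(u,v),\\
\psi(u,v,0)&:=(2d+2)\rho(v)+\operatorname{dist}(u,v)
\end{aligned}
$$

for all strings $u,v$, where $\rho:=1$ on strings that name no vertex. This function strictly decreases in all non-distinguished steps. It also does so in the distinguished step of $(u,v)$ if $\rho(u)>\rho(v)$. We thus have a drawing of height $(2d+2)\nu+d$.

Choose $f_\ell:=D+\ell$ and $\tau_\ell:=T:=1$. The instance has polynomial size. Every non-decreasing list with values in $[D,2D]$ is consistent. By Lemma 14, the maximum revenue of Z-RPM is therefore $\Phi-\mathrm{fas}(H)$.

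Each walk has at most $D+1$ steps, and $n\ge2^D$. Hence $\Phi\le4mD^2\le4m\log_2^2n$. With $\gamma':=\gamma/4$, the stated approximation determines $\mathrm{fas}(H)$ up to $\gamma m$.

For the second claim, run the assumed algorithm with $\varepsilon=\gamma'/\log_2^2n$. Its running time is $2^{n^{o(1)}}$. Since all reductions are polynomial, this would solve 3-SAT in subexponential time. ◀

▶ **Theorem 16.** *Maximizing the revenue is APX-hard in each of the following settings.*

*(a) On a line, the zoning and a non-decreasing price list are chosen, and subadditivity is not required.*

*(b) On a line, a consistent price list is part of the input, and only the zoning is chosen.*

*(c) On a star, a partition into connected zones and a consistent list are chosen, and a path that crosses $k$ borders costs $P(k)$.*

**Proof.** In (a) and (b), let the vertices of $H$ be $1,\dots,\nu$.

(a) Let $D:=\nu$, and draw vertex $u$ at the unit vector $\mathbf e_u$. Draw arc $(u,v)$ as $\mathbf e_u\to\mathbf e_u+\mathbf e_v\to\mathbf e_v$, and let $F$ consist of the points used. Distinct arcs have distinct middle points. The values $\psi(\mathbf e_u):=2\rho(u)$ and $\psi(\mathbf e_u+\mathbf e_v):=2\rho(u)-1$ for each arc $(u,v)$ show that height $2\nu$ suffices.

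Set $\kappa_\ell:=(2\nu^3+\nu)+2\nu\ell^2+\ell$. A sum $\kappa_u+\kappa_v$ with $u\ne v$ exceeds every $\kappa_\ell$. It also determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$. So $\kappa$ is injective on $F$.

Choose $f_\ell:=2^\ell$, $\tau_\ell:=2^{D-\ell+1}$ and $T:=2^D$. The instance has polynomial encoding length. By Lemma 14, its maximum revenue is $(3m-\mathrm{fas}(H))T$. A $(1-\gamma/3)$-approximation thus determines $\mathrm{fas}(H)$ up to $\gamma m$.

(b) Let $K:=4\nu^2$ and $n:=12\nu^2$. Let $f(k):=1$ for $k<K$ and $f(k):=2$ for $k\ge K$. We prescribe the list

$$P(k):=f(k)+\frac{k}{4mn},$$

which is consistent and strictly increasing. Vertex $u$ is represented by the stations $s_u:=4\nu u$ and $s'_u:=2K+4\nu u$. For every arc $(u,v)$, set $k_{uv}:=K+2\nu(u-v)-1$ and create two groups:

- one from $s_u$ to $s'_u$, with size $2$ and willingness to pay $P(n)$,
- one from $s_v$ to $s'_u$, with size $2/f(k_{uv})$ and willingness to pay $P(k_{uv})$.

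The second group is attracted if and only if it crosses at most $k_{uv}$ borders. The linear term of $P$ contributes at most $1$ to the total revenue, so we first count only the revenue from $f$.

The two groups of an arc yield at most $4$ and $2$, respectively. Together they yield at most $4$ unless

$$Y(s_u)+K\le Y(s'_u)\le Y(s_v)+k_{uv}.$$

This condition implies $Y(s_u)-2\nu u<Y(s_v)-2\nu v$, so the arcs satisfying it form an acyclic subgraph. The revenue from $f$ is therefore at most $6m-2\,\mathrm{fas}(H)$.

Conversely, choose a bijection $\rho$ with $\rho(u)<\rho(v)$ for all but $\mathrm{fas}(H)$ arcs $(u,v)$. The spacing of the stations allows a zoning with $Y(s_u)=2\nu u+\rho(u)$ and $Y(s'_u)=K+Y(s_u)$. Every first group then yields $4$. If $\rho(u)<\rho(v)$, the second group crosses $K+2\nu(u-v)+\rho(u)-\rho(v)\le k_{uv}$ borders. This number and $k_{uv}$ are both at least $K$ if $u>v$, and both less than $K$ if $u<v$. Hence this group yields $2$.

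The optimum thus lies between $6m-2\,\mathrm{fas}(H)$ and $6m-2\,\mathrm{fas}(H)+1$. For $m\ge1/\gamma$, a $(1-\gamma/7)$-approximation determines $\mathrm{fas}(H)$ up to $\gamma m$.

(c) Maximum independent set is APX-hard on cubic graphs [1]. Take a cubic graph with $m$ edges and independence number $\alpha\ge m/6$. The star has a leaf for each vertex and three extra leaves. For each edge of the graph, one person with willingness to pay $2$ travels between the corresponding leaves. In addition, $2m$ people with willingness to pay $1$ travel from the center to the first extra leaf, and $2m$ people with willingness to pay $4$ travel between the other two.

If $P(0)>1$ or $P(2)\le2$, the revenue is at most $10m$. Otherwise, let $Z$ be the set of vertices whose leaves are not in the zone of the center. Let $m_i$ be the number of edges with $i$ ends in $Z$. Since $3|Z|=m_1+2m_2$, the edge groups yield at most

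$$m_0+2m_1=m+3(|Z|-m_2)\le m+3\alpha.$$

The total revenue is thus at most $11m+3\alpha$. This value is attained by the prices $(1,2,4)$ if a maximum independent set and the last two extra leaves form singleton zones. Since $11m+3\alpha\le69\alpha$, the claim follows. ◀

## 7 Discussion and Outlook

For ring zones with consistent prices, the revenue-passenger model admits a polynomial-time approximation scheme on every network. Two consequences for modeling stand out. Subadditivity is usually imposed to make tariffs transparent, but it also changes the computational problem, which is APX-hard without it. Furthermore, fixing the prices first does not simplify zone design in terms of approximability: on a line, the joint problem has an approximation scheme, whereas its zoning subproblem is APX-hard.

Algorithm 1 is not meant for practical use, and Theorem 15 shows that its doubly exponential behavior is inherent under ETH. It remains open to close the gap between $2^{\Omega(1/\sqrt\varepsilon)}$ and $2^{\tilde{\mathcal O}(1/\varepsilon)}$ in the exponent. Our scheme may lose an $\varepsilon$-fraction of both objectives, and we do not know whether the loss of passengers can be avoided for all consistent lists. Tariffs that count a ring each time it is entered are not covered either, since their fares depend on more than two levels per path.
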